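# A Short Proof of the Failure of the Primal-Dual Corrector Interior Point Algorithm on Cartis's Example

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Primal-Dual Corrector (PDC) algorithm for Linear Programming (LP) moves along the sum of a Newton direction and a corrector. Cartis [1] gave a three-variable LP problem and an explicit set of starting points from which this algorithm, with a fixed centring parameter, fails to converge to the solution, whatever stepsizes are used. We give a short proof of this theorem, with the same starting points and the same lower bound on the duality gap. Two one-line estimates of the Newton direction replace the polynomial inequalities and endpoint cases of the original argument. The proof also allows the centring parameter to vary, provided it never drops below the value that defines the set of starting points. All our results concern exact arithmetic.

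## 1 Introduction

Many Interior Point Methods (IPMs) for Linear Programming (LP) descend from the primal-dual method of Kojima, Mizuno and Yoshise [4] (see [8] for a general account). Implementations commonly follow Mehrotra's Predictor-Corrector (MPC) algorithm [5] and add a second-order correction to the Newton direction, a device that Tapia et al. [7] related to composite Newton methods. The correction is not always helpful. Salahi, Peng and Terlaky [6] gave an example on which a feasible variant of MPC takes very small steps in order to stay in a neighbourhood of the central path. Colombo and Gondzio [3] used centrality correctors to remedy the occasional failure of second-order ones.

A rigorous non-convergence result is due to Cartis [1, Theorem 3.1]. It concerns the Primal-Dual Corrector (PDC) algorithm, a close relative of MPC. On a problem with three variables, and from suitable starting points, the corrector reverses the Newton direction in two primal and two dual components on every iteration. No choice of stepsizes can then close the duality gap. Cartis reduces this reversal to two inequalities, expands each as a polynomial inequality in five quantities, and verifies these through convexity and four endpoint cases [1, Appendix A]. We know of no other proof.

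Here we show that the expansions and the cases can be avoided. The example, the reduction to two inequalities and the final induction are Cartis's, and we derive them again in full. Our contribution is the proof of the two inequalities, which is where the difficulty lay. We treat the barrier parameter as an independent quantity, and compare the numerators of the Newton direction with their common denominator. Each comparison takes one line.

Section 2 recalls the algorithm. Section 3.1 states and proves the theorem. Section 3.2, which the proof does not need, revisits the two numerical examples of [1]. Section 4 compares the two proofs and comments on MPC.

## 2 The PDC algorithm

**The framework** Let $A\in\mathbb{R}^{m\times n}$ have full row rank, and consider the dual pair

$$\min\ c^\top x \quad\text{subject to}\quad Ax=b,\quad x\ge 0, \tag{P}$$

$$\max\ b^\top y \quad\text{subject to}\quad A^\top y+s=c,\quad s\ge 0. \tag{D}$$

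A point $w=(x,y,s)$ is *strictly feasible* if it satisfies these constraints with $x>0$ and $s>0$. The *duality gap* of a feasible point is $x^\top s$, and it vanishes exactly at the solutions.

**One iteration** Given a strictly feasible iterate $w=w^k$, the algorithm chooses a centring parameter $\sigma^k\in(0,1)$ and sets the barrier parameter to

$$\mu:=\sigma^k\,x^\top s/n. \tag{2.1}$$

It then solves the nonsingular system

$$A\,\Delta x=0,\qquad A^\top\Delta y+\Delta s=0,\qquad s_i\,\Delta x_i+x_i\,\Delta s_i=r_i,\quad i=1,\dots,n, \tag{2.2}$$

for two right-hand sides. The *Newton direction* $dw=(dx,dy,ds)$ is the solution for

$$r_i=\mu-x_is_i, \tag{2.3}$$

and the *corrector* $dw^c$ is the solution for

$$r_i=\mu-(x_i+dx_i)(s_i+ds_i)=-dx_i\,ds_i. \tag{2.4}$$

With $dw^r:=dw+dw^c$, the next iterate is

$$x^{k+1}:=x+\theta_p^k\,dx^r,\qquad (y^{k+1},s^{k+1}):=(y,s)+\theta_d^k\,(dy^r,ds^r). \tag{2.5}$$

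We call the stepsizes $\theta_p^k,\theta_d^k\in(0,1]$ *admissible* if $x^{k+1}>0$ and $s^{k+1}>0$, and we require nothing else of them. By (2.2), $w^{k+1}$ is again strictly feasible. The algorithm stops if the duality gap is at most a prescribed tolerance.

## 3 The failure of the PDC algorithm on Cartis's example

For $\alpha>0$, the problem of [1] is

$$\min\ x_1+\alpha x_2\quad\text{subject to}\quad x_2+x_3=2,\quad x\ge 0, \tag{3.1}$$

with dual

$$\max\ 2y\quad\text{subject to}\quad s=(1,\ \alpha-y,\ -y)\ge 0. \tag{3.2}$$

The unique solution is $x^*=(0,0,2)$, $y^*=0$, $s^*=(1,\alpha,0)$. Every feasible point satisfies

$$x_2+x_3=2\qquad\text{and}\qquad s_2-s_3=\alpha. \tag{3.3}$$

### 3.1 Theoretical analysis

Theorem 3.1 of [1] is the case $\sigma^k\equiv\sigma$ of the following statement.

**Theorem 3.1** *Let $\alpha>0$, $\sigma\in(0,1)$ and $\xi:=2-\sigma/2$. Apply the* PDC *algorithm to* (3.1) *and* (3.2)*, with any centring parameters $\sigma^k\in[\sigma,1)$ and any admissible stepsizes, from a strictly feasible point satisfying*

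$$x_2^0\ge\xi\qquad\text{and}\qquad s_3^0\le\alpha\sigma/8. \tag{3.4}$$

*Then every iterate satisfies*

$$(x^k)^\top s^k>\xi\alpha. \tag{3.5}$$

*In particular, the iterates do not converge to the solution.*

To reach the solution, $x_3$ would have to grow to $2$. The next lemma shows that when $x_3$ and $s_3$ are small, the search direction makes both smaller still.

**Lemma 3.2** *Let $w$ be strictly feasible for* (3.1) *and* (3.2)*, and compute $dw^r$ at $w$ with barrier parameter $\mu$. If*

$$x_3\le 1/2,\qquad s_3\le\alpha/4,\qquad \mu>\max(\alpha x_3,\,4s_3), \tag{3.6}$$

*then $dx_3^r<0$ and $ds_3^r<0$.*

**Proof of Lemma 3.2.** In (2.2) we have $\Delta x_2=-\Delta x_3$ and $\Delta s_2=\Delta s_3$, so the equations for $i=2,3$ read

$$-s_2\,\Delta x_3+x_2\,\Delta s_3=r_2,\qquad s_3\,\Delta x_3+x_3\,\Delta s_3=r_3.$$

Their solution is given by

$$\delta\,\Delta x_3=x_2r_3-x_3r_2,\qquad \delta\,\Delta s_3=s_3r_2+s_2r_3,$$

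where, by (3.3),

$$\delta:=x_3s_2+x_2s_3=\alpha x_3+2s_3>0.$$

Write $u:=dx_3$ and $v:=ds_3$. The Newton right-hand side (2.3) gives

$$\delta u=\mu(x_2-x_3)+\alpha x_2x_3,\qquad \delta v=\mu(s_2+s_3)-2s_2s_3. \tag{3.7}$$

The corrector right-hand side (2.4) has $r_2=uv$ and $r_3=-uv$, which gives $\delta\,dx_3^c=-2uv$ and $\delta\,ds_3^c=-\alpha uv$. Hence

$$dx_3^r=u\Big(1-\frac{2v}{\delta}\Big),\qquad ds_3^r=v\Big(1-\frac{\alpha u}{\delta}\Big), \tag{3.8}$$

and it suffices to show that $u>\delta/\alpha$ and $v>\delta/2$.

By (3.6), $x_2>x_2-x_3\ge1$ and $\mu>2s_3$. Therefore

$$\delta u>2s_3+\alpha x_3=\delta.$$

Also by (3.6), $2s_3<\mu/2$ and $\delta<3\mu/2$. Therefore

$$\delta v>\mu\Big(\frac{s_2}{2}+s_3\Big)=\frac{3\mu}{2}\Big(\frac{\alpha}{3}+s_3\Big)>\delta\Big(\frac{\alpha}{3}+s_3\Big).$$

Dividing by $\delta$, and using $x_3\le1/2$ and $s_3\le\alpha/4$, we obtain

$$u>1\ge\frac{\delta}{\alpha}\qquad\text{and}\qquad v>\frac{\alpha}{3}+s_3>\frac{\delta}{2}, \tag{3.9}$$

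as required. □

**Proof of Theorem 3.1.** Suppose that

$$x_3^k\le\sigma/2\qquad\text{and}\qquad s_3^k\le\alpha\sigma/8, \tag{3.10}$$

which for $k=0$ is (3.4). Then $(x^k)^\top s^k>x_2^ks_2^k>\xi\alpha$, so (3.5) holds for this $k$. Since $\xi>3/2$ and $n=3$, (2.1) gives

$$\mu>\sigma\alpha/2\ge\max(\alpha x_3^k,\,4s_3^k).$$

Thus Lemma 3.2 applies. The stepsizes are positive, so $x_3^{k+1}<x_3^k$ and $s_3^{k+1}<s_3^k$, and (3.10) holds for $k+1$. By induction, (3.5) holds for every iterate. As the solution has zero duality gap, the iterates cannot converge to it. □

**Remark** Cartis [1] notes that the failure persists for non-decreasing $\sigma^k$, citing [2, Lemma 4.2]. The proof above uses only $\sigma^k\ge\sigma$. ◇

### 3.2 The numerical examples revisited

Both examples of [1, Section 3.2] have $\alpha=8$, $y^0=-0.1$ and $s^0=(1,\,8.1,\,0.1)$. Their stepsizes are

$$\theta_p^k=\min(1,\tau\bar\theta_p^k),\qquad \theta_d^k=\min(1,\tau\bar\theta_d^k), \tag{3.11}$$

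where $\bar\theta_p^k$ and $\bar\theta_d^k$ are the steps along $dx^r$ and $ds^r$ to the boundary of the nonnegative orthant. The value used in [1] is $\tau=0.995$; here $\tau\in(0,1)$ is arbitrary.

**Example 1.** Let $x^0=(8,\,1.95,\,0.05)$ and $\sigma^k\equiv0.1$. By Theorem 3.1, the gap stays above $15.6$. At the starting point, $\delta=0.6$ and $\mu=119/150$. Our formulae give $u\approx3.8122$, $v\approx8.1422$ and $dx_3^c\approx-103.47$. The two primal values agree with [1, Table 1]. ◇

**Example 2.** Let $x^0=(8,\,1.99,\,0.01)$, and use the Mehrotra-type rule

$$\sigma^k=\rho^{\,j},\qquad \rho:=\hat x^\top\hat s\,/\,x^\top s,$$

with a fixed $j\in\{1,2,3\}$. Here $\hat x$ and $\hat s$ are the boundary points reached from $x=x^k$ and $s=s^k$ along the Newton direction for $\mu=0$. In [1], this example is linked to the theory by observing that the first seven computed values of $\sigma^k$, for $j=3$, increase. Lemma 3.2 gives a proof of failure that does not rely on such an observation. We show by induction that every iterate satisfies

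$$x_1\le8\qquad\text{and}\qquad s_3=10x_3\le0.1. \tag{3.12}$$

This holds at the start. Assume it holds at $w^k$. For $\mu=0$, we have $dx_1=-x_1$, and (3.7) gives $dx_2=-x_2(\alpha x_3/\delta)>-x_2$, $dx_3>0$ and $ds_3<0$. Hence

$$\hat x_1=0,\qquad \hat x_2=\frac{2s_3}{\delta}\,x_2=\frac57\,x_2,\qquad \hat s=(1,8,0).$$

Since $8x_2\ge15.92$ and $x_1+2s_3\le8.2$, it follows that

$$\rho=\frac57\cdot\frac{8x_2}{x_1+8x_2+2s_3}\in\Big(0.47,\ \frac57\Big).$$

So $0.1<\sigma^k<5/7$. As $15.92<x^\top s<24.2$, the barrier parameter (2.1) lies in $(0.5,\,6)$, and (3.6) holds.

Now $\delta\le0.28$, so (3.8) and (3.9) give $dx_3^r<-1$ and $ds_3^r<-1$. Also $dx_1^r=\mu-x_1$, so any step of length at most $1$ keeps $x_1$ in $(0,8]$. The steps to the boundary are therefore less than $1$, and are determined by $x_3$ and $s_3$. By (3.11), both of these components are multiplied by $1-\tau$, which proves (3.12) for $w^{k+1}$. Consequently $(x^k)^\top s^k>15.92$ for all $k$. ◇

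## 4 Conclusions

### 4.1 Comparison with the original proof

Formulae (3.7) and (3.8), and the two inequalities to which they reduce the lemma, correspond to (A.4), (A.6) and (A.8) of [1]. From there, the original proof substitutes the exact value $\mu=\sigma(x_1+\alpha x_2+2s_3)/3$ and analyses the resulting polynomials. That analysis, (A.9)–(A.17) of [1], is replaced here by the two bounds $u>1$ and $v>\alpha/3+s_3$. Neither $\sigma$ nor $x_1$ appears in their proof.

The bounds also explain the failure. The Newton components $u$ and $v$ stay away from zero, however small the determinant $\delta$ becomes. The corresponding corrector components, $-2uv/\delta$ and $-\alpha uv/\delta$, have the opposite sign and contain a further factor $1/\delta$. They therefore dominate, and the resulting step makes $\delta$ smaller again.

### 4.2 Relation to the MPC algorithm

The MPC corrector is built from the Newton direction for $\mu=0$. For that direction, (3.7) gives $v<0$, so the sign pattern used in Lemma 3.2 does not arise. Like the theorem of [1], our results concern the PDC algorithm only, and we make no claim about the convergence of MPC.

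## References

[1] C. Cartis. Some disadvantages of a Mehrotra-type primal-dual corrector interior point algorithm for linear programming. *Appl. Numer. Math.*, 59(5):1110–1119, 2009. Numbering refers to the manuscript of March 2008.

[2] C. Cartis. Some disadvantages of a Mehrotra-type primal-dual corrector interior point algorithm for linear programming. Technical Report 04/27, Numerical Analysis Group, Oxford University Computing Laboratory, 2005.

[3] M. Colombo and J. Gondzio. Further development of multiple centrality correctors for interior point methods. *Comput. Optim. Appl.*, 41(3):277–305, 2008.

[4] M. Kojima, S. Mizuno, and A. Yoshise. A primal-dual interior point algorithm for linear programming. In *Progress in Mathematical Programming*, pages 29–47. Springer, New York, 1989.

[5] S. Mehrotra. On the implementation of a primal-dual interior point method. *SIAM J. Optim.*, 2(4):575–601, 1992.

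[6] M. Salahi, J. Peng, and T. Terlaky. On Mehrotra-type predictor-corrector algorithms. *SIAM J. Optim.*, 18(4):1377–1397, 2007.

[7] R. Tapia, Y. Zhang, M. Saltzman, and A. Weiser. The Mehrotra predictor-corrector interior-point method as a perturbed composite Newton method. *SIAM J. Optim.*, 6(1):47–56, 1996.

[8] S. J. Wright. *Primal-Dual Interior-Point Methods.* SIAM, Philadelphia, 1997.
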